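# Learning from Natural Lower Bounds by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmosino, Impagliazzo, Kabanets, and Kolokolova proved that a natural property against a circuit class containing $\mathsf{AC}^0[p]$ yields a membership-query learning algorithm for that class. We give a short, self-contained proof of their theorem, with the same tradeoff between the lower bound and the running time. The natural property is used to sample a direction in which the squared error of the current hypothesis decreases. The proof needs no direct product theorem and no list decoding, and it treats all primes $p$ alike.

## 1 Introduction

Most known circuit lower bounds are *natural* in the sense of Razborov and Rudich [RR97]: they supply an efficient test that accepts many truth tables but rejects all easy ones. Carmosino, Impagliazzo, Kabanets, and Kolokolova [CIKK16] discovered that such a test can also be used to find circuits.

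**Theorem 1.1** ([CIKK16]; informal version of Theorem 5.1)**.** *A circuit class that contains $\mathsf{AC}^0[p]$ and has a natural lower bound is learnable with membership queries under the uniform distribution. Stronger lower bounds give faster learners.*

The lower bounds of Razborov [Raz87] and Smolensky [Smo87] then give an unconditional algorithm.

**Theorem 1.2** ([CIKK16]; simplified version of Corollary 5.4)**.** *For each prime $p$, polynomial-size $\mathsf{AC}^0[p]$ circuits are learnable in this model to error $1/\mathsf{poly}(n)$ in quasipolynomial time.*

Our contribution is a simpler proof of these results at their full strength.

### 1.1 Learning without decoding

The original proof encodes the target function several times, feeds the result to the Nisan–Wigderson (NW) generator [NW94], and undoes each step with a separate reconstruction algorithm. Our learner is a single loop. The two proofs compare as follows.

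| Task | [CIKK16] | This paper |
|---|---|---|
| Designs in $\mathsf{AC}^0[p]$ | Polynomials over extension fields | Random affine maps |
| Using the test | NW reconstruction [NW94, IW01], cited | One telescoping sum |
| Reaching error $\epsilon$ | Uniform direct product decoding [IJKW10], cited | One recurrence for the squared error |
| Reducing many bits to one | List decoding [GL89, GRS00], cited | One second-moment calculation |
| Odd $p$ | Von Neumann's trick, another hybrid argument, a $p$-ary predictor | No separate case |

Everything in the last column is proved in Sections 2–4 using elementary probability.

### 1.2 Our techniques

Let $f$ be the target. We arrange inputs to $f$ in an array whose columns come from independent copies of the NW generator. We label each input by $f$ and hash each row to one bit. The resulting string is the truth table of an easy function, so the natural property rejects it.

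Now let $h\colon\{0,1\}^n\to[0,1]$ be any hypothesis, and replace each label $f(x)$ by a random bit of mean $(f(x)+h(x))/2$. This adds randomness exactly where $h$ is wrong. The proof has three steps.

- If $h$ is far from $f$, the hashed string is now almost uniform, so the property often accepts it.
- Changing one label changes the acceptance probability by an amount that is linear in $f-h$. The coefficient is a function $w$ for which we can build a small circuit.
- Hence $w$ correlates with $f-h$, and adding a small multiple of $w$ to $h$ moves it toward $f$.

The property rejects *every* easy function, so the acceptance probability with noise is never below that without noise. The expected correlation is therefore nonnegative even when $h$ is already good. This lets the loop run for a fixed number of rounds without testing any of its steps.

### 1.3 Related work

The later proofs of the full theorem that we know of rely on the amplification of [CIKK16]; see, for example, its use in [OS17, Pic20]. A recent survey of the area is [GNO26, Section 5.1]. Other learners are known from algorithms for time-bounded Kolmogorov complexity [GK23] and from special natural proofs [Kar24], but these start from different hypotheses.

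Our ingredients have the following sources.

- The closest idea is due to Sudan, Trevisan, and Vadhan [STV01]. They apply the NW generator to a mildly hard function, analyze it with the hard-core lemma [Imp95], and then extract. Hashing across independent copies appears in [HILL99, HRV10]. Lemma 3.2 uses the one-bit case of the leftover hash calculation [HILL99].
- The clipped update and its squared-error analysis come from Feldman [Fel10] and Trevisan, Tulsiani, and Vadhan [TTV09]; see also [KK09]. The link between boosting and hard-core sets is from [KS03]. Related uniform reductions appear in [Hol05, VZ12].
- Planting an input in the seed and tabulating the other outputs is the NW argument [NW94, IW01]. Bounding only the total table size, by a random construction, is the weak design idea of Raz, Reingold, and Vadhan [RRV02].
- Applying a natural property to an NW generator built from the target is the central idea of [CIKK16], and we keep it.

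What we add is a way of combining these ideas so that one hybrid argument takes the natural property directly to the update step.

**The remainder of the paper.** Section 2 fixes conventions. Sections 3 and 4 present the generator and its reconstruction algorithm. Section 5 sets the parameters and derives the applications, and Section 6 concludes. The appendix supplies a natural property against $\mathsf{AC}^0[p]$.

## 2 Definitions and tools

Fix a prime $p$ and let $F=\mathbf{GF}(p)$. Constants may depend on $p$. We assume $n\ge2$.

### 2.1 Circuits and learning

We write $\Lambda[s]$ for the functions with $\Lambda$-circuits of size at most $s$. As in [CIKK16], a *circuit class containing* $\mathsf{AC}^0[p]$ is understood to allow substitution: a constant-depth $\mathsf{AC}^0[p]$ circuit of size $t$ with oracle gates for $f\in\Lambda[s]$ computes a function in $\Lambda[\mathsf{poly}(s,t)]$. Negations do not count toward depth.

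A learner has oracle access to $f\colon\{0,1\}^n\to\{0,1\}$ and outputs an unrestricted circuit $C$. The *error* of $C$ is $\Pr_x[C(x)\ne f(x)]$ for uniform $x$. For real-valued functions, put
$$\langle a,b\rangle=\mathbf E_x[a(x)b(x)],\qquad \Phi(h)=\mathbf E_x[(f(x)-h(x))^2].$$

### 2.2 Natural properties

**Definition 2.1** ([RR97])**.** A *$\mathsf P$-natural property* is a predicate $R$ on truth tables, computable in time polynomial in their length. It has *largeness* $\alpha(\ell)$ if it accepts at least that fraction of the $\ell$-variate functions. It is *useful against* $\Lambda[u]$ if it rejects all $\ell$-variate functions in $\Lambda[u(\ell)]$.

We write $u^{-1}(S)$ for the least $\ell\ge1$ with $u(\ell)\ge S$. If the definition holds only for large $\ell$, we omit the finitely many exceptions from this minimum.

### 2.3 Affine maps

We use two standard facts; the first goes back to universal hashing [CW79].

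**Fact 2.2.** *Let $A(v)=Mv+a$ be an affine map from $F^d$ to $F^r$.*

1. *If $M$ and $a$ are uniformly random and $v\ne v'$, then $A(v)$ and $A(v')$ are independent and uniform.*
2. *For fixed $A$ and Boolean $v$, a single $\mathrm{MOD}_p$ gate of fan-in $O(d)$, possibly negated, tests whether a given coordinate of $A(v)$ has a given value.*

*Proof.* The difference $M(v-v')$ is uniform, and $A(v')$ is uniform given $M$. This proves (1). For (2), repeat each input as many times as its coefficient, and add at most $p-1$ constant inputs. □

## 3 The generator

Let $\ell\ge1$ and $0<\epsilon,\alpha<1$. Set
$$L=2^\ell,\qquad k=\left\lceil\frac4\epsilon\ln\frac{2L}{\alpha}\right\rceil,\qquad m=Lk,\qquad r=\lceil\log_p n\rceil .$$
A *seed* $\sigma$ consists of the following objects, chosen independently and uniformly:

- affine maps $A_1,\dots,A_n\colon F^\ell\to F^r$;
- a table of bits $z\colon[k]\times[n]\times F^r\to\{0,1\}$;
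- an affine map $B\colon F^k\to F^k$.

Consider an array with rows $y\in\{0,1\}^\ell$ and columns $c\in[k]$. We also number its cells $1,\dots,m$. Cell $(y,c)$ holds the point
$$X_{y,c}=\big(z(c,1,A_1(y)),\dots,z(c,n,A_n(y))\big)\in\{0,1\}^n .$$
The $k$ points in any one row read distinct entries of $z$, so they are independent and uniform.

For $b\in\{0,1\}^k$, let $H(b)=1$ if $B(b)$, read as a $k$-digit integer in base $p$, is less than $\lfloor p^k/2\rfloor$. Otherwise let $H(b)=0$. By Fact 2.2(1), the values of $H$ are pairwise independent and $|\mathbf E_B(-1)^{H(b)}|\le p^{-k}$. Thus
$$\mathbf E_B\,(-1)^{H(b)+H(b')}\le p^{-2k}\qquad\text{whenever } b\ne b'. \tag{1}$$

The generator outputs the truth table of
$$g_\sigma(y)=H\big(f(X_{y,1}),\dots,f(X_{y,k})\big).$$

### 3.1 The outputs are easy

**Lemma 3.1.** *Each $g_\sigma$ has a circuit of size $\mathsf{poly}(n,\ell,k)$ consisting of three layers of $\mathsf{AC}^0[p]$ gates, one layer of $f$-gates, and three more layers of $\mathsf{AC}^0[p]$ gates.*

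*Proof.* Bit $i$ of $X_{y,c}$ is the OR of the conditions $A_i(y)=a$ over those $a$ with $z(c,i,a)=1$. There are at most $p^r\le pn$ such conditions, and each is an AND of $r$ tests from Fact 2.2(2).

The comparison defining $H$ is an OR of at most $pk$ ANDs of such tests. Each AND specifies the first digit at which $B(b)$ differs from $\lfloor p^k/2\rfloor$ and the smaller value that it takes there. □

### 3.2 A bad hypothesis makes the output random

Let $R\colon\{0,1\}^L\to\{0,1\}$ accept at least an $\alpha$ fraction of its inputs. For an $L\times k$ Boolean array $N$ with rows $N_y$, define
$$D(N)=R\big((H(N_y))_{y\in\{0,1\}^\ell}\big).$$
Given $h\colon\{0,1\}^n\to[0,1]$, choose a seed and then choose the entries of $N$ independently, with
$$\Pr[N_j=1\mid\sigma]=\frac{f(X_j)+h(X_j)}2 . \tag{2}$$
Let $P(h)=\mathbf E\,D(N)$, where the expectation is over both the seed and the entries.

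**Lemma 3.2.** *If $\Phi(h)\ge\epsilon$, then $P(h)\ge\alpha/2$.*

*Proof.* Fix a row $y$, and let $N'_y$ be a second sample of that row, independent of $N_y$ given $\sigma$. A label at the point $x$ differs from $f(x)$ with probability $q=|f(x)-h(x)|/2\le1/2$. Two independent labels at $x$ therefore differ with probability
$$2q(1-q)\ge q\ge (f(x)-h(x))^2/2 .$$
The points in the row are independent and uniform, so $\Pr[N_y=N'_y]\le(1-\epsilon/2)^k$.

Let $\beta_y=\mathbf E[(-1)^{H(N_y)}\mid\sigma]$. The pair $(N_y,N'_y)$ is independent of $B$, so (1) gives
$$\mathbf E\,\beta_y^2=\mathbf E\,(-1)^{H(N_y)+H(N'_y)}\le(1-\epsilon/2)^k+p^{-2k}\le2e^{-\epsilon k/2}.$$
Given $\sigma$, the $L$ bits $H(N_y)$ are independent. Their joint distribution is thus within statistical distance $\frac12\sum_y|\beta_y|$ of uniform. By Cauchy–Schwarz, the expectation of this distance is at most $Le^{-\epsilon k/4}\le\alpha/2$. Hence $P(h)\ge\alpha-\alpha/2$. □

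## 4 Reconstruction by gradient descent

This section proves the following statement, in which $f$ is arbitrary.

**Theorem 4.1** (Reconstruction)**.** *There is a randomized algorithm that takes $n,\ell,\epsilon,\alpha$, a circuit $R$ with $L$ inputs, and an oracle for $f$, and runs in time $\mathsf{poly}(n,L,|R|,1/\epsilon,1/\alpha)$. If $R$ accepts at least an $\alpha$ fraction of its inputs and rejects every $g_\sigma$, then with probability at least $2/3$ the algorithm outputs a circuit of error at most $60\epsilon$.*

Let $\gamma=\alpha/m$, and let $\eta$ be the largest power of $1/2$ that is at most $\gamma\epsilon$. All hypotheses $h$ below take values in $\{0,\eta,2\eta,\dots,1\}$.

### 4.1 Sampling a direction

We realize (2) by choosing independent uniform thresholds $\theta_1,\dots,\theta_m\in\{\eta,2\eta,\dots,2\}$ and setting $N_j=1$ exactly when $\theta_j\le f(X_j)+h(X_j)$. For a cell $j$ and a bit $b$, define the hybrid array
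$$N^{j,b}=\big(N_1,\dots,N_{j-1},\ b,\ f(X_{j+1}),\dots,f(X_m)\big),$$
and put
$$\Delta_j(\sigma,\theta)=D(N^{j,0})-D(N^{j,1})\in\{-1,0,1\}.$$

For $j=(y,c)$ and $x\in\{0,1\}^n$, let $\sigma[j\leftarrow x]$ be the seed obtained by overwriting $z(c,i,A_i(y))$ with $x_i$ for every $i\in[n]$. This plants the point $x$ in cell $j$.

A *random direction for $h$* is the function
$$w(x)=\Delta_j\big(\sigma[j\leftarrow x],\theta\big),$$
where $j,\sigma,\theta$ are chosen independently and uniformly.

**Lemma 4.2.** *Under the assumptions on $R$ in Theorem 4.1,*
$$\mathbf E_w\langle f-h,w\rangle=\frac{2P(h)}m\ge\gamma\,(\Phi(h)-\epsilon).$$

*Proof.* Let $P_j=\mathbf E\,D(N_1,\dots,N_j,f(X_{j+1}),\dots,f(X_m))$. Then $P_0=\mathbf E\,R(g_\sigma)=0$ and $P_m=P(h)$. We have $D(N^{j,b})=D(N^{j,0})-b\Delta_j$, and $\Delta_j$ does not depend on $\theta_j$. Averaging over $\theta_j$ first gives
$$P_j-P_{j-1}=\mathbf E\big[(f(X_j)-N_j)\Delta_j\big]=\tfrac12\,\mathbf E\big[(f(X_j)-h(X_j))\Delta_j\big].$$
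For uniform $x$, planting replaces uniform bits by fresh uniform bits. So $(\sigma[j\leftarrow x],x)$ has the same distribution as $(\sigma,X_j)$, and the right side equals $\frac12\mathbf E[\langle f-h,w\rangle\mid j]$. Averaging over $j$ proves the equality.

If $\Phi(h)\ge\epsilon$, the inequality follows from Lemma 3.2 and $\Phi(h)\le1$. Otherwise it follows from $P(h)\ge0$. □

**Lemma 4.3.** *The function $w$ has an oracle-free circuit made of lookup tables and two copies of $D$. The total number of table entries is determined by $j$ and $\sigma$, and its expectation is at most $3m$. Filling an entry takes one query to $f$ and at most one evaluation of $h$.*

*Proof.* Let $j=(y,c)$. Planting $x$ does not change $D$ or any point outside column $c$. For $y'\ne y$, the point in cell $(y',c)$ depends on $x$ only through the coordinates in
$$I_{y'}=\{i: A_i(y')=A_i(y)\}.$$
With the thresholds fixed, the same is true of its label. We store this label in a table with $2^{|I_{y'}|}$ entries. By Fact 2.2(1) and the independence of the maps $A_i$,
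$$\mathbf E\,2^{|I_{y'}|}=(1+p^{-r})^n\le(1+1/n)^n<3.$$
Each cell outside column $c$ needs one entry. Given $x$, the tables supply both $N^{j,0}$ and $N^{j,1}$, and we apply $D$ to each. □

### 4.2 The algorithm

Let $\mathrm{clip}(a)$ denote the point of $[0,1]$ nearest to $a$.

> Set $h_0=0$ and $T=1/\eta^2$. For $t=0,\dots,T-1$, draw a fresh random direction $w_t$ for $h_t$, and set
> $$h_{t+1}=\mathrm{clip}(h_t+\eta w_t).$$
> Output a circuit that accepts $x$ exactly when $h_T(x)\ge1/2$.

*Proof of Theorem 4.1.* **Error.** Clipping cannot increase the distance to $f(x)$, and $|w_t|\le1$. Therefore
$$\Phi(h_{t+1})\le\Phi(h_t)-2\eta\langle f-h_t,w_t\rangle+\eta^2.$$
Write $\phi_t=\mathbf E\,\Phi(h_t)$. Lemma 4.2 and $\eta\le\gamma\epsilon$ give
$$\phi_{t+1}-2\epsilon\le(1-2\eta\gamma)(\phi_t-2\epsilon).$$
Since $\phi_0\le1$, it follows that
$$\phi_T\le2\epsilon+e^{-2\gamma/\eta}\le2\epsilon+e^{-2/\epsilon}\le3\epsilon.$$
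Wherever the output circuit is wrong, $(f-h_T)^2\ge1/4$. Its expected error is thus at most $12\epsilon$. By Markov's inequality, the error exceeds $60\epsilon$ with probability at most $1/5$.

**Time.** Abort if the total number of table entries over all rounds would exceed $30mT$. By Lemma 4.3 and Markov's inequality, this happens with probability at most $1/10$.

The circuit for $h_t$ consists of the circuits for $w_0,\dots,w_{t-1}$ and $t$ clipped additions of $O(\log(1/\eta))$-bit numbers. The circuit for $w_t$ stores only bits computed from $h_t$ and contains no copy of its circuit, so sizes add from round to round. All circuits can therefore be built and evaluated in time $\mathsf{poly}(n,m,T,|R|)$. As $T=O(m^2/(\alpha\epsilon)^2)$, this is within the stated bound.

Finally, to sample elements of $F$ with fair coins, reduce sufficiently long random integers modulo $p$. At polynomial cost, this changes the distribution of the whole run by at most $1/100$. The success probability is at least $1-\frac15-\frac1{10}-\frac1{100}>\frac23$. □

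## 5 From natural properties to learning

### 5.1 Approximate learning

We now obtain [CIKK16, Theorem 5.1]. The statement there assumes largeness $1/5$. The same argument handles the weaker largeness condition of [RR97] directly.

**Theorem 5.1** (Learning from a natural property)**.** *Let $\Lambda$ be a circuit class containing $\mathsf{AC}^0[p]$. Suppose that a $\mathsf P$-natural property $R$ is useful against $\Lambda[u]$ and has largeness $1/5$, or more generally $2^{-O(\ell)}$. Then every $n$-variate $f\in\Lambda[s]$ can be learned with membership queries to error $\epsilon$, with probability at least $1-\delta$, in time*
$$\mathsf{poly}\Big(n,\ 1/\epsilon,\ \log(1/\delta),\ 2^{\,u^{-1}(\mathsf{poly}(n,1/\epsilon,s))}\Big).$$

*Proof.* Use the generator with accuracy parameter $\epsilon/120$ and with $\alpha=2^{-a\ell}$, where the constant $a$ is large enough that $R$ has largeness $\alpha$. For every $\ell\le n$ we have $k=O(n/\epsilon)$. By Lemma 3.1, there is a single bound $S=\mathsf{poly}(n,1/\epsilon,s)$ such that $g_\sigma\in\Lambda[S]$ for all these $\ell$ and all seeds.

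Take $\ell=u^{-1}(S)$. If $\ell>n$, query the whole truth table and output a DNF for it. This takes time $\mathsf{poly}(2^\ell)$.

If $\ell\le n$, usefulness implies that $R$ rejects every $g_\sigma$. A circuit for $R$ on $L$ inputs can be built in time $\mathsf{poly}(L)$. Theorem 4.1 then gives error at most $\epsilon/2$ with probability at least $2/3$, in time $\mathsf{poly}(n,1/\epsilon,2^\ell)$.

To reach confidence $1-\delta$, make $O(\log(2/\delta))$ independent runs. Estimate their errors on $O(\epsilon^{-2}\log(2/\delta))$ fresh random inputs, and return the circuit with the smallest estimate. With probability at least $1-\delta$, some run has error at most $\epsilon/2$ and, by Hoeffding's inequality, all estimates are accurate to within $\epsilon/4$. The returned circuit then has error at most $\epsilon$. □

**Remark 5.2.** The learner need not know $s$ or be able to compute $u$. It can try $\ell=1,\dots,n$ in turn with target error $\epsilon/2$, estimate each resulting error to within $\epsilon/4$, and stop at the first estimate that is at most $3\epsilon/4$. If there is none, it queries the whole truth table. Allow each attempt and each estimate failure probability $\delta/(2n)$. Then both the error bound and the time bound hold with probability at least $1-\delta$.

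**Corollary 5.3** (Compression)**.** *Under the hypotheses of Theorem 5.1, a randomized algorithm converts the truth table of $f$ into a circuit that computes $f$ exactly. With probability at least $2/3$, the circuit has size $O(\tau+\epsilon n2^n)$, where $\tau$ is the learning time for $\delta=1/3$. The algorithm runs in time $\mathsf{poly}(\tau,2^n)$.*

*Proof.* Run the learner, list the inputs on which its circuit is wrong, and XOR the circuit with a DNF for that list. □

### 5.2 Application: $\mathsf{AC}^0[p]$

**Corollary 5.4.** *Fix $p$ and $d$. Functions with depth-$d$, size-$s$ $\mathsf{AC}^0[p]$ circuits can be learned with membership queries to error $\epsilon$, with probability at least $2/3$, in time $\exp\big(O(\log^{2d+12}(ns/\epsilon))\big)$.*

*Proof.* The proof of Theorem 5.1 uses usefulness only to ensure that $R$ rejects each $g_\sigma$. By Lemma 3.1, these functions have depth $d+6$ and size $S=\mathsf{poly}(ns/\epsilon)$. The Razborov–Smolensky property (Theorem A.1) rejects them for some $\ell=O(\log^{2(d+6)}S)$. □

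For polynomial $s$, take $\epsilon=2^{-2n^\mu}$ with $\mu=1/(4d+24)$. The learning time is then $2^{O(\sqrt n)}$, and correcting the errors gives an exact circuit of size at most $2^{n-n^\mu}$ for large $n$. This recovers [CIKK16, Corollary 5.5], a compression result first proved, with stronger parameters, by Srinivasan [Sri15].

## 6 Conclusions

The proof uses the uniform distribution on inputs in two ways: the points of a row are independent samples, and planting a sample preserves the distribution of the seed. Both remain true for a product distribution if $z(c,i,a)$ is drawn from its $i$th marginal. Theorem 5.1 therefore holds, with the same proof, for any product distribution from which the learner can draw samples.

Modular gates enter only through Fact 2.2(2), and queries at chosen points enter only through Lemma 4.3. Can the tables in that lemma be replaced by something obtainable from random examples? Can the planting step be made to work beyond product distributions?

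## A A natural property useful against $\mathsf{AC}^0[p]$

This appendix is needed only for Section 5.2. We give a variant of the rank test in [RR97] that works for all primes.

We use the approximation lemma of Razborov and Smolensky [Raz87, Smo87]: *for every integer $t\ge1$, a function with a depth-$d$, size-$s$ $\mathsf{AC}^0[p]$ circuit agrees with a polynomial over $F$ of degree at most $((p-1)t)^d$ on all but an $s2^{-t}$ fraction of the Boolean cube.*

**Theorem A.1** ([Raz87, Smo87, RR97])**.** *There is a $\mathsf P$-natural property of largeness $1/3$ that, for each fixed $d$, is useful against depth-$d$ $\mathsf{AC}^0[p]$ circuits of size $2^{\Omega(\ell^{1/(2d)})}$.*

*Proof.* Let $V$ be the space of functions $\{0,1\}^\ell\to F$ of degree less than $\ell/2$. Its dimension is $v=(1/2-o(1))2^\ell$. Associate with each point of the cube the vector in $F^v$ of the values of the multilinear monomials in $V$. For a set $Y$ of points, let $\mathrm{rk}(Y)$ be the rank of their vectors. The property accepts $g$ if
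$$\rho(g):=\mathrm{rk}(g^{-1}(0))+\mathrm{rk}(g^{-1}(1))\ge5v/4.$$
Gaussian elimination decides this in time $2^{O(\ell)}$.

**Largeness.** The points of weight less than $\ell/2$ give a basis $Y_0$ of $F^v$, because their evaluation matrix is unitriangular when ordered by weight. The space $V$ is invariant under complementing all variables, so the points of weight greater than $\ell/2$ give a second basis $Y_1$.

Fix a bit $b$ and choose $g$ at random. The set $Z=Y_0\cap g^{-1}(b)$ has expected size $v/2$. Extend it to a basis using $v-|Z|$ points of $Y_1$, chosen as a function of $Z$. Given $Z$, each of these lies in $g^{-1}(b)$ with probability $1/2$. Hence $\mathbf E\,\mathrm{rk}(g^{-1}(b))\ge3v/4$. The nonnegative quantity $2v-\rho(g)$ thus has mean at most $v/2$, and it exceeds $3v/4$ with probability at most $2/3$.

**Usefulness.** The number $\rho(g)$ is the dimension of $gV+(1-g)V$. Suppose that $g$ has depth $d$ and size $s$. Outside a set of at most $2^\ell/16$ points, it agrees with a polynomial of degree at most $K=((p-1)\lceil\log_2(16s)\rceil)^d$. Outside that set, every member of $gV+(1-g)V$ agrees with a polynomial of degree less than $\ell/2+K$. Counting multilinear monomials gives
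$$\rho(g)\le\frac{2^\ell}{16}+v+K\binom{\ell}{\lfloor\ell/2\rfloor}\le v+2^\ell\left(\frac1{16}+\frac K{\sqrt\ell}\right).$$
Let $s\le2^{c\,\ell^{1/(2d)}}$ for a small enough constant $c=c(p,d)>0$. For large $\ell$ we then have $K\le\sqrt\ell/32$, so $\rho(g)\le v+\frac3{32}2^\ell<5v/4$, and $g$ is rejected. □
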